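# A Short Convergence Proof for Accelerated Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASVRG-ADMM combines the Alternating Direction Method of Multipliers (ADMM) with variance reduction and momentum. Zhang et al. showed that the smoothness constant enters its error bound only at order $1/N^2$ after $N$ epochs. We give a short, self-contained proof of their theorem, with explicit constants. The proof uses no gap function, no maximization over multipliers and no separate variance lemma. It consists of two elementary inequalities and one linear identity. The identity both sums the progress in the objective and shows that the last multiplier is a multiple of the constraint residual of the output.

---

ADMM [Glowinski and Marroco, 1975; Gabay and Mercier, 1976] treats a loss and a regularizer in separate steps. This suits Empirical Risk Minimization problems of the form

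$$
\min_{x,y}\ \frac1n\sum_{i=1}^n f_i(x)+g(y)\quad\text{subject to}\quad Ax+By=c. \tag{1}
$$

For large $n$, one line of work replaces the full gradient by a sampled one [Ouyang et al., 2013] and then reduces its variance [Zheng and Kwok, 2016]. Another adds momentum to improve the dependence on the smoothness constant [Ouyang et al., 2015]. The ASVRG-ADMM algorithm of Zhang et al. [2016] joins the two, and its analysis takes several pages of primal-dual estimates.

In this paper we reprove its convergence theorem by applying the algorithm's own averaging rule to two more sequences. The first consists of the decrements of a quadratic potential, and its average bounds the objective error. The second consists of the constraint residuals, and its average is proportional to the last multiplier. The potential contains the squared multiplier, so the feasibility term appears without further work.

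## I. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_H^2=\langle z,Hz\rangle$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_i$-smooth, meaning that its gradient is $L_i$-Lipschitz. The mean $f=\frac1n\sum_i f_i$ is $L_f$-smooth, and $L_Q=\max_iL_i$. The variable $x$ ranges over a closed convex set $\mathcal X$, and $g$ is convex with effective domain $\mathcal Y$. For $u=(x,y)$, put

$$
F(u)=f(x)+g(y),\qquad r(u)=Ax+By-c.
$$

As in Zhang et al. [2016], problem (1) has a solution $u^*=(x^*,y^*)$ with value $F^*$, the subproblems of the algorithm have minimizers, and the following quantities are finite:

$$
D_{x^*}=\sup_{x\in\mathcal X}\|x-x^*\|,\quad D_{y^*,B}=\sup_{y\in\mathcal Y}\|B(y-y^*)\|,\quad D_{X,A}=\sup_{x,x'\in\mathcal X}\|A(x-x')\|.
$$

We use the standard three-point inequality [Chen and Teboulle, 1993]. Let $\Phi$ be the sum of a proper convex function and a quadratic with Hessian $H\succeq0$. If $z_+$ minimizes $\Phi$, then

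$$
\Phi(z_+)+\tfrac12\|z-z_+\|_H^2\le\Phi(z)\quad\text{for all }z. \tag{2}
$$

Indeed, $\Phi-\frac12\|\cdot-z_+\|_H^2$ is convex and has the same directional derivatives at $z_+$ as $\Phi$, so it is also minimized at $z_+$.

## II. Related Work

Let $\Delta_0=F(u_0)-F^*\ge0$ be the error of the feasible starting point, $m$ the epoch length and $\hat u$ the output. Let $\chi\in\{0,1\}$ indicate whether the penalty is linearized. Theorem 1 of Zhang et al. [2016] states that

$$
\begin{aligned}
\mathbb E\big[F(\hat u)-F^*+\gamma\|r(\hat u)\|^2\big]
=O\Big(&\frac{\Delta_0}{N^2}+\frac{(L_Q+L_f)D_{x^*}^2}{mN^2}\\
&+\frac{\chi\|A\|^2D_{x^*}^2+\gamma^2+\chi D_{X,A}^2+D_{y^*,B}^2}{mN}\Big).
\end{aligned} \tag{3}
$$

Their proof bounds the variance of the sampled gradient, estimates the change in a gap function with a free multiplier $\lambda$, sums these estimates, and maximizes over $\|\lambda\|\le\gamma$. That maximum produces $\gamma\|r\|$ rather than $\gamma\|r\|^2$, so we prove both forms. The maximizer is also random, and moving the maximum inside the expectation needs an additional argument. Alacaoglu et al. [2019] discuss this issue for another method. Our proof has no such step.

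Liu et al. [2017] and Fang et al. [2017] analyze different accelerated variance-reduced ADMM schemes, using an optimal multiplier. Lu and Yang [2023] give a very short gap bound for deterministic ADMM. It does not cover momentum, variance reduction, or a dual step different from the penalty.

Several ideas below come from earlier work. Reading the residual off the multiplier appears in Ouyang et al. [2015]. Theorem 1 of Fang et al. [2017] retains a squared residual in this way and is the closest precedent for our final step. Paying for the gradient noise with the weight on the snapshot is due to Allen-Zhu [2016] and Hien et al. [2016], and inequality (8) below is the dual form of the estimate behind their variance bound. Separating the steps from their averaging follows the online-to-batch viewpoint of Cutkosky [2019] and Joulani et al. [2020]. Our contribution is the short proof of (3) assembled from these ideas.

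## III. ASVRG-ADMM Algorithm

We number the inner iterations consecutively by $k=1,\dots,K$, where $K=mN$. Iteration $k$ belongs to epoch $s=s(k)=\lceil k/m\rceil$.

The weights start from $\alpha_{2,1}=\frac23$, $\alpha_{3,1}\in(0,\frac13)$ and $\alpha_{1,1}=\frac13-\alpha_{3,1}$. They remain positive, sum to one, and obey

$$
\frac{1-\alpha_{2,s+1}}{\alpha_{2,s+1}^2}=\frac1{\alpha_{2,s}^2},\quad
\alpha_{1,s+1}=\alpha_{1,s}(1-\alpha_{2,s+1}),\quad
\alpha_{3,s+1}=(1-\alpha_{1,s})(1-\alpha_{2,s+1}).
$$

With $\tau_s=1/\alpha_{2,s}$, the other parameters prescribed by the original theorem are

$$
\bar L=\frac{L_Q}{\alpha_{3,1}}+L_f,\qquad \theta_s=\frac N{\tau_s},\qquad \rho_s=\frac{\tau_s}N,\qquad \eta_s=\frac{\bar L+\chi N\|A\|^2}{\tau_s}.
$$

We define the averaging rule for an arbitrary sequence $\xi_0,\dots,\xi_K$ of numbers or vectors. Set $\xi_0^{ag}=\tilde\xi_0=\xi_0$ and

$$
\xi_k^{ag}=\alpha_{1,s}\xi_{k-1}^{ag}+\alpha_{2,s}\xi_k+\alpha_{3,s}\tilde\xi_{s-1},\qquad
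\tilde\xi_s=\frac1m\sum_{k:\,s(k)=s}\xi_k^{ag}, \tag{4}
$$

$$
\hat\xi=\frac{\alpha_{1,N+1}\,\xi_K^{ag}+m\alpha_{3,N+1}\,\tilde\xi_N}{\alpha_{1,N+1}+m\alpha_{3,N+1}}. \tag{5}
$$

**Algorithm 1 (ASVRG-ADMM).** Start from a feasible $u_0=(x_0,y_0)$ and $\lambda_0=0$. For $k=1,\dots,K$, draw $i_k$ independently and uniformly from $\{1,\dots,n\}$, and compute

$$
\begin{aligned}
x_k^{md}&=\alpha_{1,s}x_{k-1}^{ag}+\alpha_{2,s}x_{k-1}+\alpha_{3,s}\tilde x_{s-1},\\
v_k&=\nabla f_{i_k}(x_k^{md})-\nabla f_{i_k}(\tilde x_{s-1})+\nabla f(\tilde x_{s-1}),\\
x_k&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle v_k+A^T\lambda_{k-1},x\rangle+\chi\theta_s\langle r(u_{k-1}),Ax\rangle\\
&\qquad\qquad\quad+\tfrac{(1-\chi)\theta_s}2\|r(x,y_{k-1})\|^2+\tfrac{\eta_s}2\|x-x_{k-1}\|^2,\\
y_k&\in\operatorname*{argmin}_y\ g(y)+\langle\lambda_{k-1},By\rangle+\tfrac{\theta_s}2\|r(x_k,y)\|^2,\\
\lambda_k&=\lambda_{k-1}+\rho_s\,r(u_k).
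\end{aligned}
$$

Maintain the averages (4) of $u_k=(x_k,y_k)$, and return $\hat u$.

The point $\hat u$ is the one analyzed in the proof of Zhang et al. Their pseudocode prints $1$ in place of both occurrences of $\alpha_{1,N+1}$ in (5). Their proof does not treat that variant, and our Appendix shows that it has the same rate. All arguments are unchanged if the $x$-step is unconstrained and $\mathcal X$ is only assumed to contain the iterates.

### III.1 Convergence Analysis

The algorithm commutes with translations and is unaffected by adding constants to the $f_i$ and $g$. In the lemmas and proofs we therefore assume

$$
x^*=0,\qquad y^*=0,\qquad c=0,\qquad f(0)=g(0)=0.
$$

Since $1-\alpha_{2,s+1}=\tau_s^2/\tau_{s+1}^2$, the product $p=\tau_s^2\alpha_{1,s}\in(0,\frac34)$ does not depend on $s$. Setting $\tau_0^2=\frac34$, we have

$$
(\alpha_{1,s},\alpha_{2,s},\alpha_{3,s})=\frac{(p,\ \tau_s,\ q_{s-1})}{\tau_s^2},\qquad\text{where } q_s=\tau_s^2-p. \tag{6}
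$$

Also $\tau_{s+1}-\tau_s=\tau_{s+1}/(\tau_{s+1}+\tau_s)\in(\frac12,1)$, with $\tau_1=\frac32$ and $\tau_3<3$. Hence $\alpha_{3,s}=1-1/\tau_s-p/\tau_s^2$ increases with $s$. We assume $N\ge3$, so that

$$
\tfrac{N+2}2\le\tau_N\le N. \tag{7}
$$

Write $r_k=r(u_k)$ and $\delta_k=x_k-x_{k-1}$, and let $\mathbb E_k$ denote expectation given $i_1,\dots,i_{k-1}$. Within one iteration we drop the epoch index, so that $\tilde x$ means $\tilde x_{s-1}$. The first lemma concerns only the sampled gradient.

**Lemma 1.** *For every $k\geq1$,*

$$
\mathbb E_kf(x_k^{ag})\le\alpha_1f(x_{k-1}^{ag})+\alpha_2\,\mathbb E_k\Big[\langle v_k,x_k\rangle+\frac{\alpha_2\bar L}2\|\delta_k\|^2\Big]+\alpha_3f(\tilde x).
$$

*Proof.* Let $\ell_i\le f_i$ and $\ell\le f$ be the tangent affine functions at $z=x_k^{md}$. We have $x_k^{ag}-z=\alpha_2\delta_k$ and $\ell(0)\le0$, so smoothness gives

$$
\begin{aligned}
f(x_k^{ag})&\le\ell(x_k^{ag})+\tfrac{L_f\alpha_2^2}2\|\delta_k\|^2\\
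&\le\alpha_1f(x_{k-1}^{ag})+\alpha_2\langle\nabla f(z),x_k\rangle+\alpha_3\ell(\tilde x)+\tfrac{L_f\alpha_2^2}2\|\delta_k\|^2.
\end{aligned}
$$

The function $e_i=f_i-\ell_i$ is nonnegative and $L_Q$-smooth. Thus, for every vector $h$,

$$
0\le e_i(\tilde x-h)\le e_i(\tilde x)-\langle\nabla e_i(\tilde x),h\rangle+\tfrac{L_Q}2\|h\|^2. \tag{8}
$$

Take $i=i_k$ and $h=\frac{\alpha_2}{\alpha_3}(x_k-\mathbb E_kx_k)$. Since $\nabla f(z)-v_k=\nabla e_{i_k}(\tilde x)-\mathbb E_k\nabla e_{i_k}(\tilde x)$ and $\mathbb E_k\|x_k-\mathbb E_kx_k\|^2\le\mathbb E_k\|\delta_k\|^2$, we get

$$
\alpha_2\mathbb E_k\langle\nabla f(z)-v_k,x_k\rangle=\alpha_3\mathbb E_k\langle\nabla e_{i_k}(\tilde x),h\rangle
\le\alpha_3(f-\ell)(\tilde x)+\frac{L_Q\alpha_2^2}{2\alpha_3}\mathbb E_k\|\delta_k\|^2.
$$

Substitute this into the expectation of the first display, and use $L_f+L_Q/\alpha_3\le\bar L$. ∎

The second lemma concerns only the ADMM step and holds on every sample path. Put

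$$
M=\bar LI+\chi N(\|A\|^2I-A^TA)\succeq\bar LI,\qquad \sigma=\frac{N^2-\tau_N^2}{2N}\ge0,
$$

and define a potential and its scaled decrements by

$$
V_k=\tfrac12\|x_k\|_M^2+\tfrac N2\|By_k\|^2+\tfrac N2\|\lambda_k\|^2,
$$

$$
\phi_0=\Delta_0,\qquad \phi_k=\alpha_{2,s}\big(V_{k-1}-V_k-\sigma\|r_k\|^2\big).
$$

**Lemma 2.** *For every $k\geq1$,*

$$
\langle v_k,x_k\rangle+g(y_k)+\frac{\alpha_2\bar L}2\|\delta_k\|^2\le\phi_k.
$$

*Proof.* Multiply both subproblems by $\tau$. Up to constants, and for either value of $\chi$, their objectives become

$$
\tau\langle v_k+A^T\lambda_{k-1},x\rangle+\tfrac N2\|Ax+By_{k-1}\|^2+\tfrac12\|x-x_{k-1}\|_M^2,
$$

$$
\tau g(y)+\tau\langle\lambda_{k-1},By\rangle+\tfrac N2\|Ax_k+By\|^2.
$$

Apply (2) at $z=0$, with Hessians $NA^TA+M$ and $NB^TB$ respectively. After dropping $\frac N2\|Ax_k+By_{k-1}\|^2$ from the first left side, we have

$$
\begin{aligned}
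\tau\langle v_k+A^T\lambda_{k-1},x_k\rangle+\tfrac12\|\delta_k\|_M^2+\tfrac N2\|Ax_k\|^2+\tfrac12\|x_k\|_M^2&\le\tfrac N2\|By_{k-1}\|^2+\tfrac12\|x_{k-1}\|_M^2,\\
\tau g(y_k)+\tau\langle\lambda_{k-1},By_k\rangle+\tfrac N2\|r_k\|^2+\tfrac N2\|By_k\|^2&\le\tfrac N2\|Ax_k\|^2.
\end{aligned}
$$

Add the two lines. The terms $\frac N2\|Ax_k\|^2$ cancel, and the multiplier terms sum to

$$
\tau\langle\lambda_{k-1},r_k\rangle=\tfrac N2\|\lambda_k\|^2-\tfrac N2\|\lambda_{k-1}\|^2-\tfrac{\tau^2}{2N}\|r_k\|^2.
$$

Use $M\succeq\bar LI$ and $\tau\le\tau_N$, and divide by $\tau$. ∎

The third lemma concerns only the averaging. Put $W_s=p+mq_s$ and $S_s(\xi)=p\,\xi_{ms}^{ag}+mq_s\tilde\xi_s$. By (5) and (6), $S_N(\xi)=W_N\hat\xi$.

**Lemma 3.** *For every sequence $\xi$ and $0\le s\le N$,*

$$
S_s(\xi)=W_0\,\xi_0+\sum_{k=1}^{ms}\tau_{s(k)}\,\xi_k.
$$

*Proof.* By (6), rule (4) reads $p(\xi_k^{ag}-\xi_{k-1}^{ag})+q_s\xi_k^{ag}-q_{s-1}\tilde\xi_{s-1}=\tau_s\xi_k$. Summed over epoch $s$, the left side equals $S_s(\xi)-S_{s-1}(\xi)$. Finally, $S_0(\xi)=W_0\xi_0$. ∎

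The three lemmas give the convergence theorem.

**Theorem 1.** *Let $N\ge3$, $m\ge1$, $\chi\in\{0,1\}$, and*

$$
\mathcal E_N=\frac{3\Delta_0}{N^2}+\frac{2\bar LD_{x^*}^2}{mN^2}+\frac{2\big(\chi\|A\|^2D_{x^*}^2+D_{y^*,B}^2\big)}{mN}.
$$

*Then Algorithm 1 satisfies*

$$
\mathbb E\Big[F(\hat u)-F^*+\frac{mN}8\|r(\hat u)\|^2\Big]\le\mathcal E_N. \tag{9}
$$

*Consequently, for every $\gamma\ge0$ and with $D=D_{X,A}+D_{y^*,B}$,*

$$
\mathbb E\big[F(\hat u)-F^*+\gamma\|r(\hat u)\|\big]\le\mathcal E_N+\frac{2\gamma^2}{mN}, \tag{10}
$$

$$
\mathbb E\big[F(\hat u)-F^*+\gamma\|r(\hat u)\|^2\big]\le\mathcal E_N+\frac{2D^2\gamma^2}{mN}. \tag{11}
$$

*The last term of (11) can be omitted once $mN\ge8\gamma$. In particular, (3) holds.*

*Proof.* Lemmas 1 and 2 and the convexity of $g$ give

$$
\mathbb EF(u_k^{ag})\le\alpha_{1,s}\,\mathbb EF(u_{k-1}^{ag})+\alpha_{2,s}\,\mathbb E\phi_k+\alpha_{3,s}\,\mathbb EF(\tilde u_{s-1}).
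$$

Compare this with rule (4) for $\phi$. By induction, using Jensen's inequality at the end of each epoch,

$$
\mathbb EF(u_k^{ag})\le\mathbb E\phi_k^{ag},\qquad \mathbb EF(\tilde u_s)\le\mathbb E\tilde\phi_s. \tag{12}
$$

Hence $\mathbb EF(\hat u)\le\mathbb E\hat\phi$. Now apply Lemma 3 to $(\phi_k)$ and to $(r_k)$. Since $r_0=\lambda_0=0$ and $\tau_sr_k=N(\lambda_k-\lambda_{k-1})$, both sums telescope:

$$
W_N\hat\phi=W_0\Delta_0+V_0-V_K-\sigma\sum_{k}\|r_k\|^2,\qquad W_N\,r(\hat u)=N\lambda_K. \tag{13}
$$

The second identity gives $V_K\ge\frac N2\|\lambda_K\|^2=\frac{W_N^2}{2N}\|r(\hat u)\|^2$. Therefore

$$
\mathbb E\Big[F(\hat u)+\frac{W_N}{2N}\|r(\hat u)\|^2\Big]\le\frac{W_0\Delta_0+V_0}{W_N}.
$$

By (6) and (7), $W_0\le\frac34m$ and $W_N\ge\frac14mN^2$. Also $2V_0\le(\bar L+\chi N\|A\|^2)D_{x^*}^2+ND_{y^*,B}^2$. This proves (9).

For the consequences, use $\gamma t\le\frac{mN}8t^2+\frac{2\gamma^2}{mN}$. Taking $t=\|r(\hat u)\|$ gives (10). Taking $t=1$ and multiplying by $\|r(\hat u)\|^2\le D^2$ gives (11). If $mN\ge8\gamma$, then (9) applies directly. ∎

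The three parts of $\mathcal E_N$ correspond to those of (3).

- The initial error decays as $1/N^2$.
- The smoothness term decays as $1/(mN^2)$. As in the original theorem, $\alpha_{3,1}$ is a fixed constant, so $\bar L=O(L_Q+L_f)$.
- The constraint term decays as $1/(mN)$ and does not need $D_{X,A}$. In fact, the proofs of (9) and (10) use only the initial distances $\|x_0-x^*\|$ and $\|B(y_0-y^*)\|$, so they also apply to unbounded domains.

### III.2 Discussion on the parameters

The condition $N\ge3$ is implicit in the original theorem. That theorem requires $\theta_s\ge\rho_s$ for all $s\le N$, which means $\tau_N\le N$. This fails for $N=1,2$, since $\tau_1=\frac32$ and $\tau_2=\frac{1+\sqrt{10}}2$.

The choice $\lambda_0=0$ is also implicit there, in the step $\max_{\|\lambda\|\le\gamma}\|\lambda_0-\lambda\|^2\le\gamma^2$. Any other choice reduces to it by adding $\langle\lambda_0,Ax\rangle$ to each $f_i$ and $\langle\lambda_0,By-c\rangle$ to $g$. Then (10) holds with $(\gamma+\|\lambda_0\|)^2$ in place of $\gamma^2$.

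For fixed $\gamma$, the factor $D^2$ in (11) disappears once $N$ is large. Some such factor is needed if all $\gamma$ are to be covered at a fixed $N$. To see this, replace $f_i$ and $g$ by $t^2f_i(\cdot/t)$ and $t^2g(\cdot/t)$, and multiply $c$, $\mathcal X$ and $u_0$ by $t$. The iterates scale by $t$, so every term of (3) except $\gamma^2$ scales by $t^2$. With a constant independent of both the problem and $\gamma$, letting $t\to\infty$ and then $\gamma\to\infty$ would force the output to be exactly feasible.

## IV. Conclusion

The convergence theorem for ASVRG-ADMM follows from three independent facts: a smoothness estimate for the sampled gradient, the sum of two three-point inequalities, and a linear identity for the averages. The identity converts the multiplier term of the potential into the feasibility term. This removes the need for a gap function and gives the squared residual a weight that grows like $mN$.

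## References

- A. Alacaoglu, O. Fercoq and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. arXiv:1911.00799, 2019.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. arXiv:1603.05953, 2016.
- G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3(3), 1993.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- C. Fang, F. Cheng and Z. Lin. Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers. *NIPS*, 2017. arXiv:1704.06793.
- D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 2(1), 1976.
- R. Glowinski and A. Marroco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires. *RAIRO Anal. Numér.*, 9(2), 1975.
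- L. T. K. Hien, C. Lu, H. Xu and J. Feng. Accelerated stochastic mirror descent algorithms for composite non-strongly convex optimization. arXiv:1605.06892, 2016.
- P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
- Y. Liu, F. Shang and J. Cheng. Accelerated variance reduced stochastic ADMM. *AAAI*, 2017. arXiv:1707.03190.
- H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.
- H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.
- Y. Ouyang, Y. Chen, G. Lan and E. Pasiliao Jr. An accelerated linearized alternating direction method of multipliers. *SIAM J. Imaging Sci.*, 8(1), 2015.
- C. Zhang, H. Qian, Z. Shen, T. Zhou, J. Zhou and J. Zhou. Accelerated stochastic ADMM for empirical risk minimization. arXiv:1611.04074, 2016.
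- S. Zheng and J. T. Kwok. Fast-and-light stochastic ADMM. *IJCAI*, 2016.

## V. Appendix

### V.1 The output printed in the original pseudocode

This section is not used in the proof of Theorem 1. It extends the rate to the other output rule appearing in Zhang et al. [2016],

$$
\check\xi=\frac{\xi_K^{ag}+m\alpha_{3,N+1}\tilde\xi_N}{1+m\alpha_{3,N+1}}.
$$

**Proposition 1.** *There are absolute constants $N_0,a_0,a_1>0$ such that, for all $N\ge N_0$ and $m\ge1$,*

$$
\mathbb E\big[F(\check u)-F^*+a_0mN\|r(\check u)\|^2\big]\le a_1\mathcal E_N.
$$

Both forms of (3) then follow for $\check u$, just as (10) and (11) follow from (9).

*Proof.* All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the problem, in $m$, in $\alpha_{3,1}$ and in the sample path. Put

$$
C=\tfrac14mN^2\mathcal E_N,\qquad \Lambda=\|\lambda_K\|,\qquad R^2=\sum_k\|r_k\|^2,\qquad \rho=\rho_N,\qquad \kappa=\alpha_{1,N}<\tfrac13.
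$$

Since $\tau_{s+1}-\tau_s\to\frac12$, we have $\rho=\frac12+o(1)$, $\sigma=(\frac38+o(1))N$ and $\kappa=O(N^{-2})$. The multiplier update gives

$$
\|\lambda_k\|\le\sqrt{mN}\,R,\qquad \|\lambda_{K-j}\|\le\Lambda+j\rho R. \tag{14}
$$

Let $\check W=\tau_{N+1}^2+mq_N\ge\frac14mN^2$ and $Y(\xi)=\tau_N^2\xi_K^{ag}$. By (6),

$$
\check W\check\xi=S_N(\xi)+bY(\xi),\qquad b=q_{N+1}/\tau_N^2=1+o(1). \tag{15}
$$

Unroll (4) through the last epoch and substitute $mq_{N-1}\tilde\xi_{N-1}=S_{N-1}(\xi)-p\,\xi_{K-m}^{ag}$. This yields

$$
Y(\xi)=\sum_{j=0}^{m-1}\kappa^j\Big(\tau_N\xi_{K-j}+\frac{S_{N-1}(\xi)}m\Big)+\epsilon\,\xi_{K-m}^{ag}, \tag{16}
$$

where $\epsilon=p\big(\kappa^{m-1}-\frac1m\sum_{j=0}^{m-1}\kappa^j\big)$ satisfies $|\epsilon|\le2/m$. Note that $\xi_{K-m}^{ag}$ is a convex combination of the $\xi_k$.

*The residual.* We have $\|r_k\|\le R$ and, by Lemma 3, $S_s(r)=N\lambda_{ms}$. So (14)–(16) give

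$$
\check W\|r(\check u)\|\le O(N)(\Lambda+R). \tag{17}
$$

*The objective.* Let $\psi_0=\Delta_0$ and $\psi_k=\alpha_{2,s}(V_{k-1}-V_k)\ge\phi_k$. Lemma 3 gives $S_{N-1}(\psi)\le W_0\Delta_0+V_0\le C$. The quantity $P_k=V_k-\frac N2\|\lambda_k\|^2$ lies in $[0,C]$ by the definitions of $D_{x^*}$ and $D_{y^*,B}$. For $k\ge1$,

$$
\psi_k=\alpha_{2,s}(P_{k-1}-P_k)-\tfrac12\langle\lambda_{k-1}+\lambda_k,r_k\rangle.
$$

Hence, by (14), for all $k\ge0$ and $0\le j<m$,

$$
|\psi_k|\le2C+\sqrt{mN}\,R^2,\qquad \tau_N\psi_{K-j}\le C+N\rho R\big(\Lambda+(j+\tfrac12)\rho R\big).
$$

Insert these bounds into (16). The terms with $j\ge1$ and the term with $\epsilon$ contribute at most $O(C)+O(N\kappa+\sqrt N)(\Lambda^2+R^2)$. Therefore

$$
Y(\phi)\le Y(\psi)\le O(C)+N\big(\tfrac12\Lambda R+\tfrac18R^2\big)+o(N)(\Lambda^2+R^2).
$$

By (13), $S_N(\phi)\le C-\frac N2\Lambda^2-\sigma R^2$. Now (15) gives

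$$
\check W\check\phi\le O(C)-N\big(\tfrac12\Lambda^2-\tfrac12\Lambda R+\tfrac14R^2\big)+o(N)(\Lambda^2+R^2).
$$

Since $\frac12\Lambda R\le\frac38\Lambda^2+\frac16R^2$, the right side is at most $O(C)-\frac N{16}(\Lambda^2+R^2)$ for all $N$ beyond an absolute constant $N_0$. Together with (17), this gives an absolute $a>0$ such that

$$
\check\phi+\frac{a\check W}N\|r(\check u)\|^2\le O(C/\check W)\le O(\mathcal E_N).
$$

Finally, (12) and convexity give $\mathbb EF(\check u)\le\mathbb E\check\phi$. Taking expectations and using $\check W\ge\frac14mN^2$ completes the proof. ∎
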